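# Tracking by Perturbation Alone: A Golden Ratio Barrier for Adversarial Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Tewari proved regret bounds for follow the perturbed leader (FTPL) in adversarial bandits of order $T^{2/3}$ for uniform perturbations and nearly $\sqrt T$ for Gaussian ones. We determine how far such guarantees extend to a competitor that may change arms. We run their algorithm, without restarts, mixing or clipping, on gains lowered by a constant. The best exponent attainable by scaling a fixed perturbation is $1/\varphi=0.618\ldots$, where $\varphi$ is the golden ratio. The lower bound needs only two arms and one switch, and holds for every distribution, with no regularity assumption. It is attained for two arms by the $\varphi$th power of a uniform variable, and for any number of arms by an explicit correlated perturbation. With two arms, the uniform distribution has exponent exactly $2/3$, while the Gaussian has exponent $1$.

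**Keywords:** multi-armed bandits, follow the perturbed leader, tracking regret, lower bounds, bounded support

## 1 Introduction

The FTPL algorithm of Hannan (1957) and Kalai and Vempala (2005) adds noise to the cumulative gains and plays the maximizer. For adversarial bandits with $N$ arms and $T$ rounds, Abernethy et al. (2015) analyzed it when the noise has a bounded hazard rate. Li and Tewari (2018) removed that condition. They obtained regret $O((NT)^{2/3})$ for the uniform distribution and, through a generalized hazard rate, near optimal regret for the Gaussian and exponential power distributions. Following a conjecture of Kim and Tewari (2019), Honda et al. (2023) and Lee et al. (2024, 2025) reached the minimax rate $\sqrt{NT}$ with polynomial tails. In these results bounded support appears as a handicap.

These bounds compare the learner with one fixed arm. *Tracking* is the stronger goal of competing with sequences of arms that have $S$ constant segments. Algorithms built for this purpose achieve $\tilde O(\sqrt{SNT})$ (Auer et al., 2002), even when $S$ is unknown (Zhang, 2026). Leader-based algorithms seem unsuited to it, because they retain the whole past. Under full information they fail unless that past is modified (Jacobsen and Cutkosky, 2022; Mhaisen and Iosifidis, 2025).

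One detail of Li and Tewari's analysis suggests that bandit feedback is different. With a bounded perturbation, an arm that is far behind has probability zero, so its estimate stops decreasing. They show that the resulting bias is harmless. It can also be useful, since it lets the other arms fall back to the level of the discarded one.

Allenberg et al. (2006) and Neu (2015) used this effect to prove small-loss bounds, the latter with truncated exponential perturbations. Both also cap the importance weights. Li and Tewari's algorithm has no cap, so one play at a tiny probability can exclude an arm for the rest of the game. Can the shape of the perturbation control this risk, and how well?

First, we show that bounded perturbations track at a polynomial rate once a constant offset is subtracted from all gains. The offset leaves the regret of every sequence of plays unchanged, and continuous perturbations need it (Proposition 2.2). With $\varphi=(1+\sqrt5)/2$, a suitable perturbation has tracking regret $O(S^{1-1/\varphi}T^{1/\varphi}\log(eS))$ for any fixed $N$ (Corollary 3.6).

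Second, we prove that no perturbation improves the exponent $1/\varphi$ on two arms (Theorem 4.5). This is our main result. It covers discrete, heavy-tailed and irregular distributions. The proof shows that a good guarantee at one horizon constrains two different quantiles of the distribution, and then combines the constraints from different horizons.

Finally, we compute the two-armed exponents for Li and Tewari's main examples (Corollaries 4.7 and 4.8). Their $T^{2/3}$ rate for the uniform distribution survives a switch, and its exponent is then sharp. Their Gaussian and exponential power bounds do not extend at any polynomial rate below $T$.

| I.i.d. perturbation (two arms, offset 1) | Exponent against one switch |
|---|---|
| Gaussian, exponential power, exponential, Gumbel | $1$ |
| any distribution with unbounded support | at least $2/3$ |
| uniform $U$ on $[0,1]$ | $2/3$ |
| $U^\varphi$ | $1/\varphi$ |
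| any distribution | at least $1/\varphi$ |

## 2 Follow the Perturbed Leader Against a Switching Competitor

An oblivious adversary fixes gains $g_1,\dots,g_T\in[-1,0]^N$. In round $t$ the learner plays an arm $i_t$ and sees only $g_{t,i_t}$. Let $\mathcal F_t$ be generated by $i_1,\dots,i_t$. For $1\le S\le T$, define
$$
\mathrm{Regret}_{T,S}=\max_{j_1,\dots,j_T}\sum_{t=1}^T(g_{t,j_t}-g_{t,i_t}),
$$
where the maximum is over sequences with at most $S$ constant segments. The maximizing sequence does not depend on the learner's plays.

### 2.1 The Algorithm

A *perturbation* is a random vector $Z\in\mathbb R^N$ with exchangeable coordinates. This includes the i.i.d. case studied by Li and Tewari. Let $P_i(G)$ be the probability that $i$ maximizes $G_i+Z_i$, with ties broken uniformly. Given a scale $\eta>0$ and an offset $c\ge0$, the learner starts from $\hat G_0=0$ and repeats three steps.

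1. **Sampling:** draw $i_t$ from $p_t=P(\hat G_{t-1}/\eta)$.
2. **Estimation:** set $\hat g_t=\dfrac{g_{t,i_t}-c}{p_{t,i_t}}\,\mathbf e_{i_t}$.
3. **Update:** set $\hat G_t=\hat G_{t-1}+\hat g_t$.

This is Li and Tewari's gradient-based template, with exact probabilities, applied to the gains $g_{t,i}-c$.

### 2.2 The Tracking Exponent

As in their work, the distribution is fixed and the scale is tuned to the horizon.

**Definition 2.1.** The *tracking exponent* of $Z$ with offset $c$ is
$$
\rho(Z,c)=\limsup_{T\to\infty}\frac{1}{\log T}\,\log\,\inf_{\eta>0}\ \sup_{g_1,\dots,g_T}\mathbb E\,\mathrm{Regret}_{T,2}.
$$

For two arms we write
$$
q(z)=P_2((0,z)),\qquad X_t=\hat G_{t,2}-\hat G_{t,1},\qquad \pi_t=p_{t,2}=q(X_{t-1}/\eta).
$$
The function $q$ is nondecreasing, $q(0)=1/2$, and $q(z)\to0$ as $z\to-\infty$.

### 2.3 The Role of the Offset

Without an offset, the adversary can freeze the leader's estimate by giving it gain zero. It can then steer the other estimate exactly.

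**Proposition 2.2. (Linear Regret Without an Offset)** *Let $N=2$, $c=0$, and let $q$ be continuous. For every $\eta$ and $T\ge 8$, some gain sequence has $\mathbb E\,\mathrm{Regret}_{T,2}\ge\lfloor T/8\rfloor/8$.*

The proof is in the appendix. It adapts the construction used for variance lower bounds by Lattimore and Szepesvári (2020, Chapter 11) and Pogodin and Lattimore (2019).

## 3 Tracking with Bounded Support

In this section $c=1$, $\eta\ge1$, and $Z$ has a density on $[0,1]^N$. Put $x_i(G)=1+G_i-\max_jG_j$. Then $x_i(G)\le1$, and $P_i(G)=0$ when $x_i(G)\le0$.

**Assumptions (a)-(b).** There are $A\ge1$ and $1<k\le k'$ such that, whenever $x=x_i(G)>0$:

- (a) $A^{-1}x^{k'}\le P_i(G)\le Ax^k$;
- (b) $P_i(G)-P_i(G-r\mathbf e_i)\le Arx^{k-1}$ for all $r\ge0$.

Constants $C$ in this section depend only on $A,N,k,k'$ and may change from line to line. Set
$$
J=\lceil\eta^{k/(k+1)}\rceil,\qquad \delta=\begin{cases}1/J&\text{if }k'=k,\\ \eta^{-1/2}&\text{if }k'>k.\end{cases}
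$$
In both cases $1/J\le\delta\le\eta^{-1/2}$.

Fix an arm $i$ and define
$$
M_t=\max_j\hat G_{t,j},\qquad u_t=\eta+\hat G_{t,i}-M_t,\qquad Y_t=(-u_t)_+.
$$
Arm $i$ can be played in round $t+1$ only if $u_t>0$. We call $Y_t$ its *overshoot*. The first lemma applies the usual Bregman decomposition (Abernethy et al., 2015; Li and Tewari, 2018) from an arbitrary starting time.

**Lemma 3.1. (Regret on an Interval)** *If $0\le s<s'\le T$ and $s'-s\le L$, then*
$$
\mathbb E\sum_{t=s+1}^{s'}(g_{t,i}-g_{t,i_t})\le2\eta+CL\delta+\mathbb E\min\{Y_s,L\}.
$$

*Proof.* The potential $\tilde\Phi(G)=\mathbb E\max_j(G_j+\eta Z_j)$ has gradient $P(G/\eta)$. Writing $D_t$ for its Bregman divergence, we have
$$
\tilde\Phi(\hat G_t)-\tilde\Phi(\hat G_{t-1})=g_{t,i_t}-1+D_t. \tag{1}
$$
With $G=\hat G_{t-1}/\eta$,
$$
\mathbb E[D_t\mid\mathcal F_{t-1}]=\sum_{j:\,p_{t,j}>0}p_{t,j}\int_0^{(1-g_{t,j})/p_{t,j}}\big[P_j(G)-P_j(G-r\mathbf e_j/\eta)\big]\,dr. \tag{2}
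$$
Let $x=x_j(G)$. The integrand is at most $p_{t,j}$ and, by (b), at most $Arx^{k-1}/\eta$. The $j$th summand is therefore at most
$$
2\min\{p_{t,j},\ Ax^{k-1}/(\eta p_{t,j})\}\le2\sqrt{A/\eta}.
$$
If $k'=k$, assumption (a) also bounds it by $2A^2\min\{x^k,1/(\eta x)\}\le2A^2\eta^{-k/(k+1)}$. Hence (2) is at most $C\delta$.

Now sum (1) over the interval. We use three facts:

- $\mathbb E[\hat g_{t,i}\mid\mathcal F_{t-1}]\ge g_{t,i}-1$, also when $p_{t,i}=0$;
- $\tilde\Phi(\hat G_{s'})\ge\hat G_{s',i}$;
- $\tilde\Phi(\hat G_s)\le M_s+\eta$.

They bound the expected regret on the interval, given $\mathcal F_s$, by
$$
M_s+\eta-\hat G_{s,i}+CL\delta\le2\eta+Y_s+CL\delta.
$$
This conditional regret is also at most $L$. Taking expectations proves the lemma. ∎

It remains to control the overshoot at a fixed time. Call round $t$ a *leader play* if $\hat G_{t-1,i_t}=M_{t-1}$. By (a), every arm attaining the maximum has probability at least $1/A$. Because of the offset, every play lowers the played arm's estimate by at least $1$. These observations give:

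- **(L1)** Each round is a leader play with conditional probability at least $1/A$, and $0\le M_{t-1}-M_t\le2A$.
- **(L2)** At most $N(d+1)$ leader plays occur while $M_{t-1}$ lies in any one interval of length $d$.

**Lemma 3.2. (Time Near the Edge)** *For $d>0$ and any block $W$ of at most $J$ consecutive rounds,*
$$
\mathbb E\,\#\{t\in W:0<u_{t-1}\le d\}\le C(d+1).
$$

*Proof.* We may assume $d<J$. Consider the part of $W$ starting at the first round with $0<u_{t-1}\le d$. Membership of round $t$ in this part is determined by $\mathcal F_{t-1}$. Throughout it, (L1) gives $u_{t-1}\le(1+2A)J$, so
$$
p_{t,i}\le C(J/\eta)^k\le C/J.
$$
The number $\nu$ of plays of arm $i$ in this part thus has $\mathbb E\nu\le C$.

These plays divide the part into at most $\nu+1$ stretches on which $\hat G_{t-1,i}$ is constant. On each stretch, the condition $0<u_{t-1}\le d$ confines $M_{t-1}$ to an interval of length $d$. By (L2), at most $(\nu+1)N(d+1)$ of the rounds being counted are leader plays. By (L1), the expected number of all such rounds is at most $AN(d+1)\,\mathbb E(\nu+1)$. ∎

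**Lemma 3.3. (Overshoot Tail)** *For $t\le T$ and $J\le y\le T$,*
$$
\mathbb P(Y_t>y)\le\frac CJ\Big(\eta y^{-1/k'}+\log\frac{eT}y\Big).
$$

*Proof.* Put $v=1/(2AN)$. By (L1) and the Chernoff bound, rounds $s+1,\dots,t$ contain at least $(t-s)/(2A)$ leader plays, except with probability $e^{-(t-s)/(8A)}$. When they do, (L2) gives $M_s-M_t\ge v(t-s)-1$. Take a union bound over $s$ with $t-s\ge y$. Outside an event of probability $C/y\le C/J$, we obtain
$$
y+M_s-M_t\ge\frac v2(y+t-s)\qquad\text{for all }s\le t. \tag{3}
$$
For $t-s<y$ this inequality is automatic.

If $Y_t>y$, arm $i$ has been played. Let $s\le t$ be its last play. Since $u_{s-1}>0$,
$$
-y>u_t>-2/p_{s,i}+M_s-M_t.
$$
Under (3), this implies $p_{s,i}\le\theta_s:=4/(v(y+t-s))$. Consequently
$$
\mathbb P(Y_t>y)\le\frac CJ+\sum_{s\le t}\theta_s\,\mathbb P(0<p_{s,i}\le\theta_s).
$$
By (a), $0<p_{s,i}\le\theta$ implies $0<u_{s-1}\le\eta(A\theta)^{1/k'}$. Apply Lemma 3.2 to each block $lJ\le t-s<(l+1)J$. The last sum is at most
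$$
C\sum_{0\le l\le T/J}\frac{\eta(y+lJ)^{-1/k'}+1}{y+lJ}.
$$
Since $y\ge J$, comparison with an integral gives the claim. ∎

**Theorem 3.4. (Tracking Bound, Bounded Support)** *Under (a)-(b), with $L=\lceil T/S\rceil$,*
$$
\mathbb E\,\mathrm{Regret}_{T,S}\le CS\Big(\eta+L\delta\log(eS)+\frac\eta JL^{1-1/k'}\Big). \tag{4}
$$
*If $k'=k$, the scale $\eta=L^{\min\{1/k,\,(k+1)/(2k+1)\}}$ gives*
$$
\mathbb E\,\mathrm{Regret}_{T,S}\le CS^{1-\rho_k}T^{\rho_k}\log(eS),\qquad \rho_k:=\max\Big\{\frac k{k+1},\frac{k+1}{2k+1}\Big\}.
$$

*Proof.* Integrating Lemma 3.3 and using $T/L\le S$, we get
$$
\mathbb E\min\{Y_s,L\}\le J+\frac CJ\big(\eta L^{1-1/k'}+L\log(eS)\big).
$$
Cut the competitor's segments into at most $2S$ intervals of length at most $L$, and apply Lemma 3.1 to each. Since $J\le2\eta$, this proves (4).

For the stated scale, $\eta\le L^{\rho_k}$, $L/J\le L^{\rho_k}$ and $\eta L^{-1/k}\le1$. The second bound follows because $L\le2T/S$. ∎

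The two terms defining $\rho_k$ agree when $k^2=k+1$. Thus $\rho_k$ is smallest at $k=\varphi$, where it equals $1/\varphi$. The next lemma, proved in the appendix, supplies perturbations with this edge behavior.

**Lemma 3.5. (Examples)** *Assumptions (a)-(b) hold in the following cases.*

1. *$N=2$ and the coordinates are i.i.d. with CDF $z^\beta$ on $[0,1]$, where $\beta>1/2$. Here $k=k'=1+\beta$.*
2. *$N\ge2$ and $Z=(1-B)\mathbf e_K+BU$, where $K,B,U$ are independent, $K$ is uniform on the arms, $U$ is uniform on $[0,1/2]^N$, and $B$ has CDF $z^k$ on $[0,1]$ with $k>1$. Here $k'=k$.*
3. *$N\ge2$ and the coordinates are i.i.d. uniform on $[0,1]$. Here $k=2$ and $k'=N$.*

**Corollary 3.6. (Golden Ratio Upper Bound)** *For every $N\ge2$ there is a bounded perturbation, independent of $T$ and $S$, for which $\eta=\lceil T/S\rceil^{1/\varphi}$ gives*
$$
\mathbb E\,\mathrm{Regret}_{T,S}\le C_N\,S^{1-1/\varphi}\,T^{1/\varphi}\log(eS).
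$$
*For $N=2$, its coordinates can be independent copies of $U^\varphi$, with $U$ uniform on $[0,1]$.*

*Proof.* Apply Theorem 3.4 to case 2 with $k=\varphi$, or to case 1 with $\beta=1/\varphi$. ∎

**Corollary 3.7. (Tracking Bound for Uniform)** *Independent uniform perturbations satisfy $\rho(Z,1)\le2/3$ for two arms, and $\rho(Z,1)\le1-3/(5N)$ for $N$ arms.*

*Proof.* For two arms, $\rho_2=2/3$. In general, use case 3 and $\eta=L^{6/(5N)}$ in (4). ∎

## 4 Lower Bounds for Arbitrary Perturbations

From now on $N=2$ and $c\ge0$ is fixed. The proofs of Theorems 4.5 and 4.6 use only the three properties of $q$ listed in Section 2.2. They therefore also apply to regularized leaders whose choice functions have those properties. Constants $C$ now depend only on $q$ and $c$.

### 4.1 Bands and the Reference Game

For $j\ge1$, *band $j$* is the possibly empty interval
$$
\{z:2^{-j}<q(z)\le2^{1-j}\}.
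$$
Its length $w_j$ is finite for $j\ge3$. These lengths play the role of reciprocal hazard rates of $Z_1-Z_2$, but require no density. Round $t$ is *in band $j$* if $X_{t-1}/\eta$ is.

Fix a large $T$ and any $\eta>0$, and put
$$
R=\sup_{g_1,\dots,g_T}\mathbb E\,\mathrm{Regret}_{T,2},\qquad n=\lfloor\log_2T\rfloor-1,\qquad H=2^{n-2}.
$$
Thus $8H\le T<16H$.

All expectations below refer to the *reference game*, in which $g_t=(-1/2,-1)$ for every $t$. Let $a=c+1/2$ and $b=c+1$, so that $a<b\le2a$.

- A play of arm 1 raises $X$ by $a/(1-\pi_t)$. This is at least $a$, and is at most $2a$ when $\pi_t\le1/2$.
- A play of arm 2, which we call a *pull*, lowers $X$ by $b/\pi_t$.

The next lemma uses the familiar device of improving a neglected arm after a stationary phase (see Garivier and Moulines, 2011).

**Lemma 4.1. (Consequences of Low Regret)** *Let $V_t=\min\{(-X_t)_+/(2a),H\}$.*

1. *The expected number of pulls is at most $2R$. In particular, $R\ge1/4$.*
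2. *For $t\le5H$, we have $\mathbb EV_t\le4R$.*
3. *For $3\le j\le n$, the expected number of pulls in rounds $s\le4H$ with $\pi_s\le2^{1-j}$ is at most $CTR\,4^{-j}$.*

*Proof.* Each pull costs regret $1/2$, and $\pi_1=1/2$. This proves part 1.

For part 2, change the gain of arm 2 to $0$ after round $t$. A competitor that switches at that time is best in every round, and each later play of arm 1 costs $1/2$. For integers $0\le r<V_t$, induction gives $X_{t+r}\le X_t+2ar<0$. Round $t+r+1$ then plays arm 1 with probability at least $1/2$. Hence $R\ge\mathbb EV_t/4$.

For part 3, let $\ell=2^{j-2}\le H$. A pull with $\pi_s\le1/(2\ell)$ starts from $X_{s-1}<0$ and lowers $X$ by at least $2a\ell$. By induction,
$$
X_{s+r}\le X_{s-1}-2a(\ell-r),\qquad0\le r\le\ell.
$$
It follows that $V_s+\dots+V_{s+\ell-1}\ge\ell^2/2$. Also, each of the next $\ell$ rounds has pull probability at most $1/(2\ell)$. With conditional probability at least $1/2$, none of them is a pull.

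Pulls for which this happens contribute disjoint sums of the $V_t$. The expected number in part 3 is therefore at most
$$
4\ell^{-2}\sum_{t\le5H}\mathbb EV_t\le CTR\,4^{-j}.\qquad\blacksquare
$$

### 4.2 Constraints at a Single Horizon

Call round $t$ *deep* if $\pi_t\le2^{-n}$. A *plunge* is a pull in a non-deep round that is followed by a deep round. Outside the deep rounds $X$ has negative drift, yet low regret keeps it from falling far on average. This forces many plunges.

**Lemma 4.2. (Plunges Are Frequent)** *If $R/T$ is below a sufficiently small constant, there is a band $m\le n$ such that the expected number $Q$ of plunges from band $m$ in the first $H$ rounds satisfies*
$$
Q\ge\frac{T\,2^{-m}}{Cn}.
$$

*Proof.* Let $E$ be the event that $X_t\le-4aH$ for some $t\le H$. Let $\sigma$ be the first such time on $E$, and $\sigma=H$ otherwise. On $E$ we have $X_H\le-2aH$, so $V_H=H$. Lemma 4.1 gives $\mathbb P(E)\le4R/H$, and hence $\mathbb E\sigma\ge H-4R$.

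A pull in a deep round starts below zero and lowers $X$ by at least $4bH$. No such pull occurs before round $\sigma$. Let $X'$ be the sum of the increments of $X$ through round $\sigma$, omitting a possible deep pull in that round.

- Outside $E$, we have $X'=X_H\ge-4aV_H$.
- On $E$, we have $X'\ge-4aH-4bH\ge-8bV_H$.

Thus $\mathbb EX'\ge-32bR$.

The retained increment has conditional mean at most $a-b=-1/2$ in a non-deep round. In a deep round its conditional mean is $a=b-1/2$. If $\Delta$ counts deep rounds through $\sigma$, then
$$
-32bR\le\mathbb EX'\le-\tfrac12\mathbb E\sigma+b\,\mathbb E\Delta.
$$
Therefore $\mathbb E\Delta\ge H/(2b)-34R\ge T/C$.

Every maximal stretch of deep rounds through $\sigma$ follows a plunge, and contains no pull before its last round. If the plunge occurs in round $s$ and band $j$, the stretch has length at most $\lceil b/(a\pi_s)\rceil\le3\cdot2^j$. Write $Q_j$ for the expected number of plunges from band $j$ in the first $H$ rounds. Then $T/C\le3\sum_{j=1}^n2^jQ_j$, and we choose the largest term. ∎

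To count the time spent climbing back, divide the rounds into *runs* by cutting after each pull. Within a run, the position $X_{t-1}$ increases in steps of at least $a$. Thus
$$
\text{each run has at most }1+\eta w_j/a\text{ rounds in band }j. \tag{5}
$$
For $3\le j\le n$, say that round $s$ *approaches band $j$* if
$$
\pi_s\le2^{-j}\qquad\text{and}\qquad q\big((X_{s-1}+a2^{j-2})/\eta\big)>2^{1-j}.
$$

**Lemma 4.3. (Crossing a Band)** *Let $t\le3H$, and let $\Lambda$ be the expected number of runs containing a round $s\le t$ that approaches band $j$. The expected number of rounds in band $j$ through time $t+H$ is at least*
$$
\frac\Lambda2\Big(\frac{\eta w_j}{2a}-1\Big).
$$
*Consequently, the expected number $\Pi$ of plunges from bands $1,\dots,n-3$ in the first $2H$ rounds satisfies*
$$
\Pi\,(1+\eta w_n)\le CR. \tag{6}
$$

*Proof.* Condition on the history before the first approaching round of a run. Consecutive plays of arm 1 would carry the process above band $j$ within $2^{j-2}\le H$ rounds. Until then, each pull probability is at most $2^{1-j}$. The climb is therefore uninterrupted with probability at least $1/2$. Its steps are at most $2a$, so it visits band $j$ at least $\eta w_j/(2a)-1$ times. Summing over runs proves the first claim.

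A plunge from a band $l\le n-3$ lowers $X$ by less than $b2^l\le a2^{n-2}$. The next round starts a new run and approaches band $n$. Hence the expected time in band $n$ through round $4H$ is at least $\frac\Pi2(\eta w_n/(2a)-1)$.

By part 3 of Lemma 4.1, this expected time is at most $2^n\cdot CTR4^{-n}\le CR$. Together with $\Pi\le2R$, this proves (6). ∎

**Lemma 4.4. (Two-Band Constraints)** *There is a constant $C_0$ such that, if $R\le T/(C_0n)$, the band $m$ of Lemma 4.2 satisfies $3\le m\le n-3$ and*
$$
\frac T{CnR}\le2^m\le CnR,\qquad \eta w_m\ge\frac T{CnR},\qquad \eta w_n\le\frac{CnR\,2^m}T,\qquad \eta\le CR. \tag{7}
$$

*Proof.* The inequality $Q\le2R$ gives the lower bound on $2^m$, so $m\ge3$ when $C_0$ is large. Part 3 of Lemma 4.1 then gives $Q\le CTR4^{-m}$. This yields the upper bound on $2^m$, and $m\le n-3$ for large $C_0$.

Let $\tau_m$ be the expected time in band $m$ during the first $H$ rounds. Then
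$$
\tau_m\ge2^{m-1}Q\ge T/(Cn). \tag{8}
$$
The expected number of runs is at most $2R+1\le6R$. By (5), $\tau_m\le6R(1+\eta w_m/a)$, which gives the bound on $\eta w_m$ for large $C_0$. The bound on $\eta w_n$ follows from (6) and $\Pi\ge Q$.

If $q$ vanishes on $(-\infty,0)$, then $w_m=0$, contradicting what we just proved. Otherwise fix $z_0>0$, depending only on $q$, with $q_0=q(-z_0)>0$. While $X\ge-\eta z_0$, pulls have probability at least $q_0$ and size at most $b/q_0$. Hence
$$
2R\ge q_0\min\{T,\eta z_0q_0/b\}.
$$
For $C_0>2/q_0$ the minimum cannot be $T$. Therefore $\eta\le CR$. ∎

### 4.3 The Golden Ratio Barrier

The constraints require band $m$ to be wide, and band $n$ to be narrow in comparison. We now use the fact that the same widths must serve every horizon.

**Theorem 4.5. (Lower Bound for Every Perturbation)** *For every two-armed perturbation $Z$ and every $c\ge0$,*
$$
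\rho(Z,c)\ge\frac1\varphi=\frac{\sqrt5-1}2.
$$
*If $Z_1-Z_2$ is unbounded, then $\rho(Z,c)\ge2/3$.*

*Proof.* There is nothing to prove if $\rho(Z,c)=1$. Otherwise fix $\rho$ with $\rho(Z,c)<\rho<1$. For each large $n$, take $T=2^{n+1}$ and a scale with $R\le T^\rho$.

For $j\ge3$, put $\lambda_j=-\log_2w_j\in(-\infty,\infty]$. Eliminating $\eta$ from (7) gives an index $m=m(n)$ such that
$$
(1-\rho)n-o(n)\le m\le\rho n+o(n), \tag{9}
$$
$$
\lambda_m\le(2\rho-1)n+o(n), \tag{10}
$$
$$
\lambda_n\ge\lambda_m+2(1-\rho)n-m-o(n). \tag{11}
$$

Let $\mu=\liminf_n\lambda_n/n$. We first check that $\mu$ is finite. By (9) and (10), $\mu<\infty$. For large $n$, (9) and (11) give $\lambda_n\ge\lambda_m-n$ with $3\le m\le(1+\rho)n/2$. Iterating until the index is bounded gives $\lambda_n\ge-2n/(1-\rho)-O(1)$. Hence $\mu>-\infty$.

Choose a subsequence along which $\lambda_n/n\to\mu$ and $m/n\to\gamma\in[1-\rho,\rho]$. Since $m\to\infty$, we have $\liminf\lambda_m/n\ge\gamma\mu$ along it. Inequalities (10) and (11) become
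$$
\gamma\mu\le2\rho-1,\qquad(1-\gamma)(1-\mu)\le2\rho-1. \tag{12}
$$
Multiply the first by $1-\gamma$, multiply the second by $\gamma$, and add. This gives
$$
2\rho-1\ge\gamma(1-\gamma)\ge\rho(1-\rho).
$$
Thus $\rho^2+\rho\ge1$, that is, $\rho\ge1/\varphi$.

If $Z_1-Z_2$ is unbounded, then $q>0$ everywhere by exchangeability. Therefore $\sum_{j\ge3}w_j=\infty$, which forces $\mu\le0$. The second inequality in (12) now gives $1-\rho\le2\rho-1$, or $\rho\ge2/3$. In both cases, let $\rho$ decrease to $\rho(Z,c)$. ∎

Together with Corollary 3.6, this shows that the minimum two-armed tracking exponent is exactly $1/\varphi$.

**Remark.** The distribution must be fixed for the theorem to hold. If its shape may depend on $T$, atoms at the ends of the support can impose a cap on the importance weights, much like the threshold of Allenberg et al. (2006). Appendix A.4 obtains $O(\sqrt{T\log T})$ in this way.

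### 4.4 Uniform and Gaussian Perturbations

When the band widths have a limiting decay rate, we can locate the plunges and strengthen the bound.

**Theorem 4.6. (Lower Bound via Band Widths)** *If $w_j=2^{-\mu j+o(j)}$ for some $\mu\in[0,\infty)$, then for every $c\ge0$,*
$$
\rho(Z,c)\ge\max\Big\{\frac1{1+\mu},\frac{1+\mu}{2+\mu}\Big\}.
$$

*Proof.* As before, suppose $\rho(Z,c)<\rho<1$ and choose scales with $R\le T^\rho$. Write $\approx$ for equality up to a factor $T^{o(1)}$. Fix $j_0\ge3$ such that $w_j>0$ for $j\ge j_0$. Uniformly in $j_0\le j\le n$,
$$
d_j:=\eta(w_j+\dots+w_n)\approx\eta w_j\approx\eta2^{-\mu j}.
$$
By (7), $T^{1-\rho-o(1)}\le\eta\le CT^\rho$.

Let $j\ge j_0$ be the least index with $d_j<a2^{j-2}$. The bounds on $\eta$ imply $j_0<j\le n-3$ for large $T$. By minimality,
$$
2^j\approx\eta w_j\approx J:=\eta^{1/(1+\mu)}.
$$
Every pull in band $j$ has size greater than $d_j$, and so is a plunge.

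We claim that $\Pi\ge T^{1-o(1)}/J$. If $m\le j$, this follows from $\Pi\ge Q$ and Lemma 4.2.

If $m>j$, every round in band $m$ approaches band $j$. By (5) and (8), the expected number of runs visiting band $m$ by time $H$ is at least
$$
\frac{\tau_m}{1+\eta w_m/a}\ge\frac{T^{1-o(1)}}J.
$$
Since $\eta w_j\approx J$ grows polynomially in $T$, Lemma 4.3 gives expected time at least $T^{1-o(1)}$ in band $j$ by round $2H$. Each such round is a plunge with probability greater than $2^{-j}$. This proves the claim.

Now (6), together with $\eta\le CR$, yields
$$
T^{\rho+o(1)}\ge\max\{T/J,\ J^\mu T^{1-\mu},\ J^{1+\mu}\}.
$$
The first term forces $J\ge T^{1-\rho-o(1)}$. The other two then give $\rho\ge1-\mu\rho$ and $\rho\ge(1+\mu)(1-\rho)$, as required. ∎

The following corollaries are proved in the appendix by computing $\mu$.

**Corollary 4.7. (Exact Exponents for Power Distributions)** *For two i.i.d. coordinates with CDF $z^\beta$ on $[0,1]$, where $\beta>1/2$, we have $\rho(Z,1)=\rho_{1+\beta}$. No other fixed offset gives a smaller exponent. In particular, the uniform distribution has exponent $2/3$.*

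For a distribution with density $f$ and CDF $F<1$, Li and Tewari's generalized hazard rate is
$$
h_\alpha(z)=\frac{f(z)|z|^\alpha}{(1-F(z))^{1-\alpha}}.
$$
Their near optimal bounds follow from its boundedness for arbitrarily small $\alpha$. For light tails, the same property rules out polynomial-rate tracking.

**Corollary 4.8. (Generalized Hazard Rate Obstructs Tracking)** *Suppose the two coordinates are i.i.d., $\mathbb Ee^{\epsilon|Z_1|}<\infty$ for some $\epsilon>0$, and $h_\alpha$ is bounded for arbitrarily small $\alpha>0$. Then $\rho(Z,c)=1$ for every $c\ge0$. This covers the Gaussian, exponential power, exponential and Gumbel distributions.*

## 5 Conclusion and Future Work

With a constant offset, bounded support lets FTPL track a changing best arm at a polynomial rate. For a fixed distribution, the best two-armed exponent is $1/\varphi$, and this rate is attainable with any number of arms.

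For $N\ge3$, our construction attaining $1/\varphi$ uses correlated coordinates, and we have not proved a lower bound. What is the best exponent for independent coordinates in that case? Near ties among several leaders change the edge behavior, which explains the gap between $k$ and $k'$ for the uniform distribution.

Our lower bounds also keep the offset fixed and use exact importance weights. They do not cover offsets that grow with $T$, or truncated geometric resampling, which caps the weights. It would be interesting to know whether a growing offset alone can beat $1/\varphi$.

## A Proofs

### A.1 Proof of Proposition 2.2

Let $\ell=\lfloor T/8\rfloor$. On the interval $\{x\le0:q(x/\eta)>0\}$, define $\psi(x)=x-1/q(x/\eta)$. This map is continuous and tends to $-\infty$ at the left end. It satisfies $\psi(0)=-2$ and $\psi(x)\le x-2$. Every point at or below $-2$ therefore has a preimage that is larger by at least $2$. Taking successive preimages, we find $\xi\in(-2,0]$ whose forward orbit contains $-2\ell$.

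Use gains $(0,\xi/2)$ in round 1, then $(0,-1)$ for $4\ell$ rounds, and $(-1,0)$ afterwards. A competitor with one switch has total gain zero.

With probability $1/2$, arm 2 is played first and $X_1=\xi$. During the next phase $X$ follows the orbit of $\xi$, waiting at each point $x$ for a geometric time of mean $1/q(x/\eta)=x-\psi(x)$. The means on the way to $-2\ell$ sum to at most $2\ell$. Since $X$ never increases in this phase, Markov's inequality gives
$$
\mathbb P(X_{4\ell+1}\le-2\ell)\ge1/4.
$$
In the last phase, $X$ rises by at most $2$ per round while it is nonpositive. On the event above, each of the next $\ell$ rounds plays arm 1 with probability at least $1/2$. The expected regret is at least $\ell/8$. ∎

### A.2 Proof of Lemma 3.5

Write $x=x_i(G)\in(0,1]$, and let $j^*$ maximize $G_j$. If $x<1$, arm $i$ can win only when $Z_i-Z_{j^*}\ge1-x$. It always wins when $Z_i-Z_j>1-x$ for all $j\ne i$.

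*Case 1.* The density of $Z_1-Z_2$ at $\pm(1-x)$ is
$$
\beta^2\int_0^xv^{\beta-1}(v+1-x)^{\beta-1}\,dv. \tag{13}
$$
For $x\le1/2$, this lies between two positive multiples of $x^\beta$. By Cauchy-Schwarz, it is everywhere at most $\beta^2\int_0^1v^{2\beta-2}dv<\infty$.

For $x<1$, the probability $P_i(G)$ is the integral of this density over $[-1,-1+x]$. For $x=1$, it is at least $1/2$. This proves (a). The difference in (b) is the mass of an interval of length $r$ on which the density is at most $Cx^\beta$.

*Case 2.* Every coordinate lies in $[0,1-B/2]$. Thus arm $i$ can win only if $B\le2x$, a condition that is automatic when $x=1$. It does win if $K=i$ and $B<2x/3$. Hence
$$
(2x/3)^k/N\le P_i(G)\le(2x)^k.
$$
Given $K$, $B$ and the other coordinates, $Z_i$ is uniform on an interval of length $B/2$. Winning at $G$ but not at $G-r\mathbf e_i$ confines it to an interval of length $r$. The probability of that event is at most
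$$
2r\,\mathbb E\big[B^{-1}\mathbf 1\{B\le2x\}\big]\le\frac{2k}{k-1}\,r(2x)^{k-1}.
$$

*Case 3.* Arm $i$ wins if $Z_i>1-x/2$ and every other coordinate is below $x/2$. Therefore $P_i(G)\ge(x/2)^N$.

For $x<1$, winning requires $Z_i\ge1-x$ and $Z_{j^*}\le x$. This gives $P_i(G)\le x^2$. Conditioning on the other coordinates also bounds the difference in (b) by $rx$. Both upper bounds are immediate for $x=1$. ∎

### A.3 Proofs of Corollaries 4.7 and 4.8

For Corollary 4.7, put $k=1+\beta$. By (13), at distance $x\le1/2$ from $-1$, the function $q$ is of order $x^k$ and its derivative is of order $x^{k-1}$. On band $j$, for large $j$, the distance $x$ is of order $2^{-j/k}$. Since $q$ increases by $2^{-j}$ across that band, $w_j$ is also of order $2^{-j/k}$. Theorem 4.6 with $\mu=1/k$ gives the lower bound $\rho_k$. Theorem 3.4 gives the matching upper bound.

For Corollary 4.8, the exponential moment gives $q(-z)\le Ce^{-\epsilon z}$. Band $j\ge3$ therefore lies in $[-Cj,0]$, so $w_j\le Cj$.

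For a lower bound on $w_j$, let $\bar F=1-F$ and choose $\alpha\in(0,1)$ with $h_\alpha$ bounded. Then $|(\bar F^\alpha)'(z)|\le C_\alpha|z|^{-\alpha}$ almost everywhere, so $\bar F^\alpha$ is Hölder continuous of order $1-\alpha$.

Since $q(z)=\mathbb E\bar F(Z_1-z)$, the quantity $q(z)^\alpha$ is the $L^{1/\alpha}$ norm of $\bar F^\alpha(Z_1-z)$. Minkowski's inequality yields
$$
|q(z)^\alpha-q(z')^\alpha|\le C_\alpha|z-z'|^{1-\alpha}.
$$
At the endpoints of band $j$, this gives $(2^\alpha-1)2^{-\alpha j}\le C_\alpha w_j^{1-\alpha}$. As $\alpha$ can be arbitrarily small, $w_j=2^{o(j)}$. Theorem 4.6 applies with $\mu=0$.

The listed distributions have exponential moments and bounded densities that decay at least exponentially in both directions. Their hazard rates grow at most polynomially. Thus $h_\alpha(z)=h_0(z)|z|^\alpha\bar F(z)^\alpha$ is bounded for every $\alpha\in(0,1)$. ∎

### A.4 Proof of the Remark in Section 4.3

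Let $\eta\ge2$ and $c=1$. Let $W$ be a standard Laplace variable clipped to $[-\log\eta,\log\eta]$, and set $Z=(W_+,(-W)_+)$. Each endpoint of $W$ has mass $1/(2\eta)$. Allowing for ties, every nonzero arm probability is at least $1/(4\eta)$. No estimate can therefore fall more than $\eta\log\eta+8\eta$ behind the other.

The density of the continuous part of $W$ is at most $q$, so
$$
q(z)-q(z-r)\le rq(z)+1/\eta\qquad(r\ge0).
$$
Identities (1) and (2) remain valid, since along each coordinate $\tilde\Phi$ has the stated derivative except at two points. Each summand of (2) is at most $4/\eta$.

The proof of Lemma 3.1, now with $\tilde\Phi(G)\le\max_jG_j+\eta\log\eta$, gives
$$
\mathbb E\,\mathrm{Regret}_{T,2}=O(\eta\log\eta+T/\eta).
$$
Taking $\eta=\sqrt{T/\log T}$ for large $T$ completes the proof. ∎
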